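\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\ind}{\mathbf 1}
\newcommand{\pen}{\mathrm{pen}}

\title{\bf Bayesian Recovery of the Clusters and Their Number at the Optimal Separation in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a posterior distribution can identify the clusters of a high-dimensional Gaussian mixture, including their number. For $n$ observations in $\R^p$, $s$-sparse centers and clusters of size at least $m$, we show that the minimax squared separation for exact recovery has order
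\[
\log n+\frac sm\log\Big(1+\frac{\sqrt{pm\log n}}s\Big).
\]
We construct a conjugate spike-and-slab mixture whose posterior concentrates on the true partition at this separation. Its prior does not depend on the sparsity, the cluster sizes or the number of clusters, which may be anywhere from $1$ to $n$. The guarantee is nonasymptotic and holds under unknown correlations that the likelihood ignores. It also holds when the centers cannot be estimated to within the distances between them. In that regime we show that conventional mixture priors fail. The remedy is to let the prior on partitions cancel the Occam factor that each cluster pays for its center.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Bayesian mixture model returns a distribution over the partitions of a sample, so its user need not fix the number of clusters. This is attractive in single-cell genomics, where neither the number of cell types nor the genes that distinguish them are known. It is useful only if the posterior favors the right partition when the variables far outnumber the observations.

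Frequentist theory says how large the minimum distance $\Delta$ between centers must be when the number of clusters $K$ is given. Without sparsity, \citet{ndaoud} found the sharp threshold for exact recovery of two clusters, and \citet{chenyang} extended it to slowly growing $K$. \citet{egv24} obtained the order $\Delta^2\asymp\log n+\sqrt{pK\log n/n}$ for $K$ balanced clusters. Partial recovery with growing $K$ is also studied in the recent preprint arXiv:2612.33677. Two sparse clusters were treated by \citet{azizyan}, \citet{jin} and \citet{lwb}. For many balanced sparse clusters, \citet{egv25} gave statistical and computational bounds up to logarithmic factors. Their sparse upper bounds require the signal to be well spread over the support.

The Bayesian picture is less encouraging. In fixed dimension, mixtures of finite mixtures can be consistent for $K$ \citep{miller}, but Dirichlet process mixtures with fixed concentration are not \citep{mh}, and misspecified components make the posterior number of clusters diverge \citep{ccb}. As $p\to\infty$, standard conjugate mixtures put all posterior mass on a single cluster or on $n$ singletons \citep{chandra}. The latent factor model proposed in that paper avoids this collapse, but its theory does not address recovery of the true clusters.

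Our starting point is the sparse mixture of \citet{yxx}. Under the restriction $K\log n\lesssim\log p$, they studied minimax estimation of the mean matrix, and posterior contraction for a spike-and-slab prior with an isotropic working covariance. Their simulations suggest that such a posterior can learn $K$, detect very small clusters and tolerate a wrong covariance. They also show it collapsing to one cluster when the signal is spread over many coordinates. Whether a posterior can provably find the partition and $K$, and at what separation, was left open.

We answer this question with three results. First, we give a lower bound on the separation needed for exact recovery at every sparsity and cluster size (Theorem~\ref{thm:lower}). Second, we show that conventional mixture priors miss this bound by a diverging factor when $p/n\to\infty$ (Proposition~\ref{prop:fail}). Third, we construct one prior whose posterior attains it (Theorem~\ref{thm:main}). This theorem places no restriction on $K$, on the cluster sizes, or on the norms or linear dependence of the centers. To our knowledge, no procedure, Bayesian or otherwise, was previously known to attain this separation while adapting to both $K$ and the sparsity.

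Section~\ref{sec:model} presents the model, the two negative results and the prior. Section~\ref{sec:theory} states the main theorem, and Section~\ref{sec:disc} discusses its limits. Proofs are in the appendices.

\medskip\noindent\textbf{Notations:}
We write $[n]=\{1,\dots,n\}$ and $u\wedge v=\min(u,v)$. The Euclidean norm is $\|\cdot\|$, the number of nonzero entries is $\|\cdot\|_0$, and $\preceq$ is the semidefinite order. Scalar functions act on vectors coordinatewise. For $\theta\in\R^p$ and $u\ge0$, let $V_u(\theta)=\sum_j(\theta_j^2\wedge u)$. Expectation under the true model is $\E_*$.

\section{Model}\label{sec:model}

\subsection{Gaussian mixture model and clustering}

We observe
\[
Y_i=\mu_{z_i}+\epsilon_i\in\R^p,\qquad i\in[n],
\]
where $n\ge2$, the labels $z_i\in[K]$ are deterministic, and the $\epsilon_i$ are independent $N(0,\Sigma)$. The true partition $\cC^*$ consists of the nonempty clusters $B_k=\{i:z_i=k\}$, of sizes $n_k$.

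\begin{assumption}\label{as:noise}
(Noise) For known $M\ge1$ and $\Gamma\in[0,p]$,
\[
0<\Sigma_{jj}\le1\ \text{ for all }j,\qquad \sum_j(1-\Sigma_{jj})\le\Gamma,\qquad \Sigma\preceq M\,\mathrm{diag}(\Sigma).
\]
\end{assumption}

The case $\Gamma=0$ describes standardized noise with an unknown correlation matrix of bounded norm. The case $\Gamma=p$ leaves the variances unknown as well.

\subsection{Minimax lower bound}

Let $\Theta(K,m,s,\Delta)$ be the set of configurations with $K$ clusters of size at least $m$, whose centers lie at pairwise distance at least $\Delta$ and are supported on a common set of $s$ coordinates. Define
\[
r(s,m)=\log n+\frac sm\log\Big(1+\frac{\sqrt{pm\log n}}s\Big).
\]

\begin{theorem}\label{thm:lower}
There are universal constants $c,n_0>0$ with the following property. If $\Sigma=I_p$, $n\ge n_0$, $2\le s\le p$, $2\le K\le n/(2m)$ and $\Delta^2\le c\,r(s,m)$, then
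\[
\inf_{\widehat\cC}\ \sup_{\Theta(K,m,s,\Delta)}\mathbb P(\widehat\cC\ne\cC^*)\ge\frac12 .
\]
\end{theorem}

The estimator may know $K$, $m$ and $s$. The proof reveals $m$ members of one cluster and hides one more among the points of another.

\begin{remark}
For $s\le p^{1/2-\varepsilon}$ the rate has order $\log n+(s/m)\log p$. For $s\ge\sqrt{pm\log n}$ it has order $\log n+\sqrt{p\log n/m}$. The latter can be much smaller than $s/m$, the squared error of estimating a center with known labels and support. An argument that first estimates the centers to within $\Delta$ therefore cannot reach the bound.
\end{remark}

\subsection{Why conventional priors fail}

\begin{proposition}\label{prop:fail}
Let $\Sigma=I_p$ and let $\cC^*$ have two blocks of size $m=n/2$. Use the correct likelihood, and any partition prior with $\Pi(\cC^*)\le e^p\,\Pi(\{[n]\})$. Given the partition, draw the centers independently from a law with density at least $c_0^p$ on $[-2,2]^p$, where $c_0>0$. If $m\ge m_0(c_0)$, there are centers with
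\[
\|\mu_1-\mu_2\|^2=\frac{p\log m}{4m}
\qquad\text{and}\qquad \E_*\Pi(\cC^*\mid Y)\le4e^{-p}.
\]
\end{proposition}

This covers Dirichlet process mixtures with concentration up to $e^p$ and a fixed Gaussian or Laplace product base measure. The separation at which they fail is much larger than $r(p,m)$ whenever $p/n\to\infty$. The cause is Lindley's paradox: a second center costs about $(p/2)\log m$ in log marginal likelihood. This cost is largely predictable, and we will cancel it.

\subsection{A calibrated sparse Gaussian mixture}\label{ssec:prior}

The prior has a tuning constant $\kappa$, to be chosen large in terms of $M$. Fix $b=1/32$, a set of \emph{levels} and a confidence parameter:
\[
\Lambda=\{0\}\cup\{2^i\kappa:\ i=0,1,\dots,\ 2^i\le2\log(3np)\},\qquad L\ge\log(2n|\Lambda|).
\]
For $\ell\in\Lambda$ and $Z\sim N(0,1)$, put
\begin{gather*}
w_\ell=e^{-\ell},\qquad \eta_\ell=e^{-\ell/10},\qquad
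\psi_\ell(x)=\log(1-w_\ell+w_\ell e^{bx^2}),\\
c_\ell=\E\psi_\ell(Z),\qquad \pen_\ell(a)=\kappa\eta_\ell(\sqrt{paL}+\Gamma).
\end{gather*}
Choose any $g>0$, and let $\tau^2=16g/(1+g)$ and $Z_\ell=1-w_\ell+w_\ell\sqrt{1+g}$. Each block $A$ of a partition $\cC$ has a size $a=|A|$, a level $\ell_A$ and a center $\mu_A$. The model is
\begin{align}
(Y_i\mid\cC,\mu)&\sim N(\mu_A,\tau^2I_p),\quad i\in A,\label{eq:p1}\\
(\mu_{Aj}\mid\cC,\ell_A=\ell)&\sim\frac{1-w_\ell}{Z_\ell}\,\delta_0+\frac{w_\ell\sqrt{1+g}}{Z_\ell}\,N\Big(0,\frac{g\tau^2}a\Big),\label{eq:p2}\\
\Pi\{\cC,(\ell_A)\}&\propto\prod_{A\in\cC}\big(Z_{\ell_A}e^{-c_{\ell_A}}\big)^p\exp\{-\pen_{\ell_A}(a)+\kappa(a\log a-L)\},\label{eq:p3}
\end{align}
with independent draws in the first two lines. The prior is proper. Taking $g=1/15$ gives the working covariance $I_p$, and taking $g$ large gives a diffuse slab. The posterior of $\cC$ is the same for every $g$. Indeed, with $x_A=a^{-1/2}\sum_{i\in A}Y_i$, Gaussian integration gives
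\begin{equation}\label{eq:post}
\Pi(\cC\mid Y)\propto\prod_{A\in\cC}e^{\kappa(a\log a-L)}\sum_{\ell\in\Lambda}e^{T_\ell(A)},
\qquad
T_\ell(A)=\sum_{j}\{\psi_\ell(x_{Aj})-c_\ell\}-\pen_\ell(a).
\end{equation}

The first factor in \eqref{eq:p3} centers the log Bayes factor of a block of pure noise. The penalty then needs to cover only its fluctuations, which have order $\sqrt p$ rather than $p$ in the dimension. The remaining factor discourages splitting a true cluster.

This is a product partition model \citep{hartigan} with a Zellner $g$-prior as its slab. Adjusting model probabilities to offset Lindley's paradox was proposed by \citet{robert} and \citet{dfn}. The score $T_\ell$ is a smooth version of the centered, thresholded sum of squares of \citet{cct}.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Posterior recovery of the partition}

We measure the difficulty of cluster $k$ by
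\[
\rho_k=\inf_{u\ge0}\big\{V_u(\sqrt{n_k}\,\mu_k)+e^{-u}(\sqrt{pn_kL}+\Gamma)\big\}.
\]
This quantity does not require exact sparsity.

\begin{theorem}\label{thm:main}
For every $M\ge1$ and $\kappa\ge\kappa_0(M)$ there is $C_0=C_0(M,\kappa)$ such that the following holds for all $n\ge2$, $p\ge1$ and $1\le K\le n$. Suppose that Assumption~\ref{as:noise} holds and that
\begin{equation}\label{eq:sep}
\|\mu_k-\mu_l\|^2\ge C_0\Big(L+\frac{\rho_k}{n_k}+\frac{\rho_l}{n_l}\Big)\qquad\text{for all }k\ne l.
\end{equation}
Then the posterior under \eqref{eq:p1}--\eqref{eq:p3} satisfies
\[
\E_*\Pi(\cC\ne\cC^*\mid Y)\le e^{-L}.
\]
In particular, it concentrates on the true number of clusters.
\end{theorem}

The proof distributes the score of each true cluster among its members. It then shows that no subset of the sample scores much more than the shares of its members. This reduces a comparison of partitions to one inequality per subset, with constants free of $K$.

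\begin{remark}
Condition \eqref{eq:sep} is pairwise. A singleton or a dense center raises the requirement only for the pairs that involve it. For $K=1$ the condition is empty, so ignored correlations do not create spurious clusters. There is no conflict with the fixed-prior results of \citet{chandra} and \citet{ccb}, because \eqref{eq:p3} depends on $p$ and $n$.
\end{remark}

\subsection{Adaptation to the minimax separation}

\begin{corollary}\label{cor:minimax}
Suppose that Assumption~\ref{as:noise} holds, $\kappa\ge\kappa_0(M)$, $\log p\le e^n$ and $L=\log(2n|\Lambda|)$. Let every cluster have size at least $m$ and let $\|\mu_k\|_0\le s$ for all $k$, where $1\le s\le p$. There is $C=C(M,\kappa)$ such that $\E_*\Pi(\cC\ne\cC^*\mid Y)\le1/n$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\Gamma=0$ and $\Delta^2\ge C\,r(s,m)$;
\item[(ii)] $\Gamma=p$ and $\Delta^2\ge C\{\log n+(s/m)\log(ep/s)\}$.
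\end{enumerate}
\end{corollary}

Part (i) matches Theorem~\ref{thm:lower}, although the prior uses none of $K,m,s,\Delta$ and the supports need not coincide. After rescaling, part (ii) applies to every covariance whose spectrum lies between two known positive constants, which is the class considered by \citet{yxx}. It is optimal for $s\le p^{1/2-\varepsilon}$.

\begin{remark}
Consider two equal clusters with orthogonal centers of equal norm. As printed in the arXiv version, Theorem~3.2 of \citet{yxx} would give exact recovery once $\Delta^2\gg1+s\log p/n$. For $s\log p\le n$ this is impossible even with known centers, since $\Delta^2\gtrsim\log n$ is necessary. Its proof drops the square roots of the cluster sizes in two singular value bounds. With them restored, that argument needs $\Delta^2\gg n+s\log p$. Corollary~\ref{cor:minimax} needs only $\Delta^2\gtrsim\log n+s\log p/n$.
\end{remark}

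\section{Discussion}\label{sec:disc}

A suitably calibrated posterior identifies the clusters and their number within a constant factor of the minimax separation. High dimension therefore does not put Bayesian clustering at a statistical disadvantage in this model, although it does defeat the usual priors.

We have not optimized the constants, and the prior requires the bounds $M$ and $\Gamma$. Our results concern the partition, and we make no claim about optimal contraction for the centers. Formula \eqref{eq:post} permits collapsed Gibbs sampling, but we prove no mixing bound. The low-degree lower bounds of \citet{lwb} and \citet{egv25} suggest that no polynomial-time method reaches $r(s,m)$ in all regimes.

\appendix
\section{Proofs for Section \ref{sec:model}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $m$ members of each of the clusters $2,\dots,K$. There remain $N\ge n/2+m$ indices. Under hypothesis $i$, the $i$th of these joins cluster $2$ and the others form cluster $1$. For a small constant $c_1>0$, put
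\[
p'=p-1,\quad s'=s-1,\quad \varepsilon=\frac{s'}{2p'},\quad
u=\frac12\log\Big(1+\frac{c_1\sqrt{p'm\log n}}{s'}\Big).
\]
Let $\mu_1=0$, and let $\mu_3,\dots,\mu_K$ be widely spaced multiples of the last basis vector. Give $\mu_2$ the last coordinate $c_1\sqrt{\log n}$. Its other coordinates are $\varsigma_j\sqrt{u/m}$, where the $\varsigma_j$ are independent, equal to $\pm1$ with probability $\varepsilon/2$ each and to $0$ otherwise. Let $P_i$ be the marginal law of the data under hypothesis $i$, and $P_0$ the law when all $N$ indices stay in cluster $1$.

Fix $j\le p'$. The fixed members of cluster $2$ have sufficient statistic $x=\varsigma_j\sqrt u+Z$, whose density is at least half the standard normal density. Bayes' formula gives
\[
\E\{\E(\varsigma_j\mid x)^2\}\le2\varepsilon^2e^{-u}\,\E\sinh^2(\sqrt uZ)=2\varepsilon^2\sinh u,
\]
and likewise $\E\{\E(|\varsigma_j|\mid x)^2\}\le2\varepsilon^2\cosh u$. Let $\varsigma,\varsigma'$ be independent posterior draws given $x$. The $\chi^2$-divergence of $P_i$ from $P_0$ in coordinate $j$ is
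\begin{align*}
\E e^{\varsigma\varsigma'u/m}-1
&\le2\varepsilon^2\big[\sinh u\,\sinh(u/m)+\cosh u\,\{\cosh(u/m)-1\}\big]\\
&=2\varepsilon^2\{\cosh(u+u/m)-\cosh u\}\le\varepsilon^2(e^{2u}-1)^2/m.
\end{align*}
Summing over coordinates, including the last, gives $\mathrm{KL}(P_i\|P_0)\le c_1^2\log n$. By Fano's inequality, the average success probability of any estimator is at most $(c_1^2\log n+\log2)/\log N$. This is at most $1/16$ for small $c_1$ and large $n$.

The count $X=\sum_j|\varsigma_j|$ has mean $s'/2$ and variance at most $s'/2$. Cantelli's inequality gives $\mathbb P(X\ge s'+1)\le1/5$, and $\mathbb P(X\ge s'/4)\ge1/3$ when $s'\ge4$. The last bound also holds for $s'<4$, because $\mathbb P(X\ge1)\ge1-e^{-1/2}$. Hence $s'/4\le X\le s'$ with probability at least $1/8$. On this event,
\[
\|\mu_2\|^2\ge\frac{s'u}{4m}+c_1^2\log n\ge c\,r(s,m),
\]
so the configuration lies in $\Theta(K,m,s,\Delta)$. Some such configuration has success probability at most $1/2$.
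\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Draw $\mu_1$ uniformly from $[-1,1]^p$, and let $\mu_2-\mu_1$ be a fixed vector of squared norm $\Delta^2=p\log m/(4m)$. For $A\subset[n]$, let $J(A)$ be the marginal likelihood of $A$ as one block, divided by its true likelihood. Let $\phi$ be the $N(0,I_p/m)$ density and $f$ its convolution with the base measure. Then $J(B_k)=f(\bar Y_k)/\phi(\bar Y_k-\mu_k)$, where $\bar Y_k$ is the cluster average. The density of $\mu_k$ is at most $2^{-p}$, so Cauchy--Schwarz gives
\[
\E\sqrt{J(B_k)}=\E\int\sqrt{f(y)\phi(y-\mu_k)}\,dy\le2^{-p/2}\int\sqrt\phi=(2\pi/m)^{p/4}.
\]
Thus $J(B_1)J(B_2)\le e^{4p}(2\pi/m)^p$ with probability at least $1-2e^{-p}$.

For $J([n])$, restrict the center to the cube of half-side $m^{-1/2}$ around $\mu_1$. Jensen's inequality gives
\[
J([n])\ge(2c_0/\sqrt m)^p\exp\{m\langle\mu_1-\mu_2,\bar Y_2-\mu_2\rangle-m\Delta^2/2-p/3\}.
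\]
The first term in the exponent is $N(0,m\Delta^2)$, so it exceeds $-p-m\Delta^2/2$ with probability at least $1-e^{-p}$. On these events the posterior odds of $\cC^*$ to $\{[n]\}$ are at most $\{C(c_0)m^{-1/4}\}^p\le e^{-p}$. The claimed bound holds on average over $\mu_1$, and hence for some $\mu_1$.
\end{proof}

\section{Proofs for Section \ref{sec:theory}}

\subsection{Proof architecture}

Below, $c$ and $C$ are positive constants that depend only on $M$ and may change between lines. They do not depend on $\kappa$, which is assumed large enough in terms of $M$. We omit the subscript $\ell$ when the level is fixed. Define
\[
h_\ell(x)=bx^2-\psi_\ell(x),\qquad v_\ell(x)=2bx\,\ind\{bx^2>2\ell\}.
\]
Write $W\in\cG(q_1,q_2)$ if $\log\E e^{\lambda W}\le C(\lambda q_1+\lambda^2q_2)$ for all $0\le\lambda\le c$. The first lemma reduces our concentration bounds to a single coordinate, and the second treats that coordinate.

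\begin{lemma}\label{lem:sum}
Suppose that $W_j\in\cG(q_{1j},q_{2j})$ is a function of the $j$th coordinates of $\epsilon_1,\dots,\epsilon_n$. For $t>0$, with probability at least $1-e^{-6t}$,
\[
\sum_jW_j\le C\Big\{\sum_jq_{1j}+\Big(t\sum_jq_{2j}\Big)^{1/2}+t\Big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:scalar}
Let $\ell\in\Lambda$, $\theta,u\in\R$, $\delta\in[0,1]$ and $\alpha=1-\delta$. Let $\xi,\zeta$ be independent $N(0,\sigma^2)$ with $0<\sigma\le1$. Put $x=\theta+\xi$, $\nu=|\theta|\wedge\sqrt\ell$ and $f(r)=h(\theta+r)-br^2$.
\begin{enumerate}
\item[(a)] $b\nu^2/2\le\E\{h(x)-h(\xi)\}\le\nu^2$.
\item[(b)] $f(\xi)-f(\sqrt\alpha\xi+\sqrt\delta\zeta)\in\cG(0,\delta(\nu^2+\eta^2))$. Also, $\pm\{f(\xi)-\E f(\xi)\}$ and $\{2b\theta-v(x)\}\zeta$ belong to $\cG(0,\nu^2+\eta^2)$.
\item[(c)] If $\delta\le1/2$, then $h(x)-h(\theta/\sqrt\alpha+u+\xi)\in\cG(\delta\nu^2+\nu|u|+u^2,0)$.
\item[(d)] Let $U(x,\zeta)=\psi(\sqrt\alpha x+\sqrt\delta\zeta)-\alpha\psi(x)-\sqrt{\alpha\delta}\,v(x)\zeta$. Then
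\[U(x,\zeta)-\delta\,\E\psi(\xi)\in\cG(\delta\eta^5\nu^2,\delta\eta^2).\]
\item[(e)] For levels $\ell'<\ell$, we have $(v_\ell-v_{\ell'})^2\le h_\ell-h_{\ell'}$ pointwise.
\end{enumerate}
\end{lemma}

\paragraph{Penalties.}
Let $c_{\ell j}=\E\psi_\ell(\Sigma_{jj}^{1/2}Z)$ and $P_\ell(a)=\pen_\ell(a)+\sum_j(c_\ell-c_{\ell j})$, so that
\[
T_\ell(A)=\sum_j\{\psi_\ell(x_{Aj})-c_{\ell j}\}-P_\ell(a).
\]
The mean value theorem gives $0\le c_\ell-c_{\ell j}\le w_\ell(1-\Sigma_{jj})\E(bZ^2e^{bZ^2})$. Hence $\pen_\ell\le P_\ell\le2\pen_\ell$. The function $P_\ell$ is increasing, and for $a=\alpha m\le m$ and $\delta=1-\alpha$,
\begin{equation}\label{eq:P}
\begin{gathered}
P_\ell(a)\ge\kappa\eta_\ell\sqrt{paL},\qquad
P_\ell(a)\ge\sqrt\alpha P_\ell(m)\ge\tfrac12\eta_\ell\sqrt\alpha P_0(m),\\
P_\ell(a)-\alpha P_\ell(m)\ge\tfrac12\delta P_\ell(a).
\end{gathered}
\end{equation}

\paragraph{Subsets.}
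For nonempty $A\subset[n]$, write $x_A=\theta_A+\xi_A$ with $\theta_A=\E x_A$, and set
\[
Q(A)=b\|\theta_A\|^2+2b\langle\theta_A,\xi_A\rangle,\qquad D_\ell(A)=Q(A)-T_\ell(A).
\]
Thus
\begin{equation}\label{eq:D}
D_\ell(A)=P_\ell(a)+\sum_j\{h_\ell(\theta_{Aj}+\xi_{Aj})-b\xi_{Aj}^2+c_{\ell j}\}.
\end{equation}
Among the clusters that meet $A$, let $k=k(A)$ have its center closest to $\bar\mu_A=a^{-1}\sum_{i\in A}\mu_{z_i}$. Call $A^\circ=A\cap B_k$ the \emph{core} of $A$, and call the other points \emph{strays}. Put
\begin{gather*}
m=n_k,\quad a_0=|A^\circ|,\quad d=a-a_0,\quad \alpha=a_0/m,\quad\delta=1-\alpha,\quad\gamma=d/a,\\
S(A)=\sum_{i\in A}\|\mu_{z_i}-\mu_k\|^2,\qquad t(A)=\log\binom m{a_0}+(d+1)L\le2aL.
\end{gather*}
There are $n$ pairs $(k,a_0)$, and at most $\binom m{a_0}n^d$ sets for each $(k,a_0,d)$. Therefore
\begin{equation}\label{eq:count}
\sum_Ae^{-6t(A)}\le2ne^{-6L}.
\end{equation}

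\paragraph{Shares.}
When cluster $k$ is fixed, write $\theta=\theta_{B_k}$ and $x=x_{B_k}$, and define
\begin{gather*}
R_k=\min_\ell\{V_\ell(\theta)+P_\ell(m)\},\qquad T_k^*=\max_\ell T_\ell(B_k),\\
G_\ell=T_k^*-T_\ell(B_k),\qquad E_\ell=G_\ell+P_\ell(m).
\end{gather*}
Let $\ell_k$ minimize $E_\ell$. It depends on the data only through $x$. Give $i\in B_k$ the share
\[
y_i=T_k^*/m+m^{-1/2}\langle v_{\ell_k}(x),Y_i-m^{-1/2}x\rangle,
\]
and let $y(A)=\sum_{i\in A}y_i$. The shares play the role of a dual certificate, as in convex relaxations of clustering \citep{awasthi}. They satisfy $y(B_k)=T_k^*$. For $A\subsetneq B_k$ we can write $x_A=\sqrt\alpha x+\sqrt\delta\zeta_A$, where $\zeta_A\sim N(0,\Sigma)$ is independent of $x$. Then
\begin{equation}\label{eq:yQ}
y(A)=\alpha T_k^*+\sqrt{\alpha\delta}\langle v_{\ell_k}(x),\zeta_A\rangle,\qquad
Q(A)=\alpha Q(B_k)+\sqrt{\alpha\delta}\langle2b\theta,\zeta_A\rangle .
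\end{equation}

\begin{lemma}\label{lem:event}
There is an event $\mathcal E$ of probability at least $1-e^{-L}/2$ on which the following hold for all $A$ and $\ell$, with $t=t(A)$ and $S=S(A)$:
\begin{gather}
\tfrac b4V_\ell(\theta_A)+\tfrac12P_\ell(a)-Ct\le D_\ell(A)\le2V_\ell(\theta_A)+2P_\ell(a)+Ct,\label{E1}\\
Q(A)-\sum_{i\in A}Q(\{i\})\le-bS/8+Ct.\label{E2}
\end{gather}
If $A\subsetneq B_k$, then also
\begin{align}
\langle2b\theta-v_\ell(x),\zeta_A\rangle&\le C\{\sqrt{V_\ell(\theta)t}+\eta\sqrt{pt}+t\},\label{E3}\\
\langle v_\ell(x)-v_{\ell_k}(x),\zeta_A\rangle&\le C\sqrt t\,\|v_\ell(x)-v_{\ell_k}(x)\|,\label{E4}\\
\sum_j\{U(x_j,\zeta_{Aj})-\delta c_{\ell j}\}&\le C\{\delta\eta^5V_\ell(\theta)+\eta\sqrt{\delta pt}+t\}.\label{E5}
\end{align}
If $0<\gamma\le1/2$, then, with $V=V_\ell(\theta_{A^\circ})$,
\begin{equation}\label{E6}
D_\ell(A^\circ)-D_\ell(A)\le C\{\gamma V+\sqrt{\gamma VS}+\gamma S+\eta\sqrt{\gamma pt}+t\}.
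\end{equation}
\end{lemma}

The last two lemmas compare scores with shares, first inside a true cluster and then in general.

\begin{lemma}\label{lem:pure}
On $\mathcal E$, every nonempty $A\subset B_k$ and every $\ell$ satisfy
\begin{align}
Q(A)-y(A)&\le C\alpha R_k+Ct(A),\label{eq:pure1}\\
T_\ell(A)-y(A)&\le Ct(A)-\delta P_\ell(a)/4.\label{eq:pure2}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:all}
Suppose that \eqref{eq:sep} holds with $C_0$ large enough. On $\mathcal E$, every nonempty $A\subset[n]$ and every $\ell$ satisfy
\[
T_\ell(A)-y(A)\le Ct(A)-bS(A)/16.
\]
\end{lemma}

\subsection{Proofs of the auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
We use the following case of \citet[Theorem 1]{cdp}. Let $X_1,\dots,X_p$ be centered, jointly Gaussian vectors whose joint covariance is $\preceq M$ times its block diagonal. Then $\E\prod_jf_j(X_j)\le\prod_j\{\E f_j(X_j)^M\}^{1/M}$ for nonnegative measurable $f_j$. Our noise has covariance $\Sigma\otimes I_n$, so for $0\le\lambda\le c/M$,
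\[
\log\E e^{\lambda\sum_jW_j}\le C\lambda\sum_jq_{1j}+CM\lambda^2\sum_jq_{2j}.
\]
Apply Markov's inequality and optimize over $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
Write $\psi(x)=\varphi(y)$ with $y=bx^2$. The function $\varphi$ is increasing and convex, and
\[
\varphi(y)\le y\wedge we^y,\qquad \varphi''(y)\le\varphi'(y)\le1\wedge we^y,\qquad 1-\varphi'(y)\le e^{\ell-y}.
\]
Also $h(x)=-\log\{w+(1-w)e^{-y}\}$ is nondecreasing and concave in $y$. It follows that
\begin{equation}\label{eq:h}
y\wedge\ell-\log2\le h(x)\le\ell,\qquad |h'(x)|\le|x|\wedge\sqrt\ell,\qquad\psi''(x)\le we^{2y}.
\end{equation}

(a) Let $\beta(\theta)=\E\{h(x)-h(\xi)\}$ and $\chi(\theta)=\E\{\psi(x)-\psi(\xi)\}$. Both are even and nondecreasing in $|\theta|$, since $|x|$ is stochastically increasing in $|\theta|$. Their sum is $b\theta^2$. Hence $\beta\le\nu^2$ and $|\beta'(\theta)|\le2b|\theta|$. For $\theta^2\le\ell$, \eqref{eq:h} gives $\chi''(\theta)\le2e^{-7\ell/8}$, so
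\begin{equation}\label{eq:chi}
\chi(\theta)\le\theta^2e^{-7\ell/8}.
\end{equation}
If $\ell\ge\kappa$, this yields $\beta(\theta)\ge b\theta^2/2$ for $\theta^2\le\ell$, and monotonicity handles larger $|\theta|$. The case $\ell=0$ is trivial.

(b) Put $H(r)=\eta+|r|\ind\{r^2\ge\ell\}$. We first show that
\begin{equation}\label{eq:env}
|f'(r)|+|2b\theta-v(\theta+r)|\le C\{\nu+H(r)\}.
\end{equation}
Both terms are at most $C(\sqrt\ell+|r|)$, by \eqref{eq:h} and the definition of $v$. This suffices if $r^2\ge\ell$ or $\theta^2\ge\ell$. Otherwise $v(\theta+r)=0$, and $f'(r)=2b\theta-\psi'(\theta+r)$ with $|\psi'(\theta+r)|\le\sqrt\ell e^{-7\ell/8}\le C\eta$.

Let $N^2=\xi^2+\zeta^2$. Suppose that $W$ is symmetric and $|W|\le C\sqrt\delta N\{\nu+H(N)\}$. For small $\lambda$, convexity gives
\begin{align*}
\E e^{\lambda W}&\le\tfrac12\E\cosh(C\lambda\sqrt\delta\nu N)+\tfrac12\E\cosh\{C\lambda\sqrt\delta NH(N)\}\\
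&\le\exp\{C\lambda^2\delta(\nu^2+\eta^2)\}.
\end{align*}
For the first term we used that $N$ is sub-Gaussian. For the second we used $\cosh r\le1+r^2e^{|r|}$ and $\E\{N^2H(N)^2e^{N^2/8}\}\le C\eta^2$. The latter follows from $\ind\{N^2\ge\ell\}\le\eta^2e^{N^2/5}$.

Now let $\xi'=\sqrt\alpha\xi+\sqrt\delta\zeta$. The pair $(\xi,\xi')$ is exchangeable, $|\xi'|\le N$ and $|\xi-\xi'|\le\sqrt{2\delta}N$. By \eqref{eq:env}, the bound applies to $W=f(\xi)-f(\xi')$. The case $\delta=1$ and Jensen's inequality handle $\pm(f-\E f)$. The bound with $\delta=1$ also applies to the symmetric variable $\{2b\theta-v(x)\}\zeta$.

(c) Assume $\ell>0$ and call the difference $W$. Note that $\alpha^{-1/2}-1\le\delta$. If $\theta^2>\ell$, use $h(x)\le h(x/\sqrt\alpha)$ and \eqref{eq:h} to get $W\le\nu(\delta|\xi|+|u|)$. The claim follows from $\nu\ge1$ and $\log\E e^{r|\xi|}\le r+r^2/2$ for $r\ge0$.

If $\theta^2\le\ell$, the two arguments of $h$ differ by some $r\le\delta\nu+|u|$ in absolute value. Then $|W|\le r(\nu+r+|\xi|)$ by \eqref{eq:h}, and $|\E W|\le r(\nu+r)$ by the bound on $\beta'$. Write $W=W'+W''$ with $|W'|\le r|\xi|$ and $|W''|\le r(\nu+r)$. The variable $W'-\E W'$ is sub-Gaussian with variance proxy $Cr^2$. Hence $\log\E e^{\lambda W}\le3\lambda r(\nu+r)+C\lambda^2r^2$, which suffices.

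(d) If $\ell=0$, then $U=b\delta\zeta^2$ and the claim is immediate. Let $\ell>0$ and $x'=\sqrt\alpha x+\sqrt\delta\zeta$.

Suppose first that $\theta^2\le\ell$. By \eqref{eq:chi},
\[
\E U-\delta\E\psi(\xi)=\chi(\sqrt\alpha\theta)-\alpha\chi(\theta)\le\delta\chi(\theta)\le\delta\eta^5\nu^2.
\]
Now let $N^2=x^2+\zeta^2$. On $[-N,N]$, both $|\psi'|$ and $|v|$ are at most $Nwe^{bN^2}$. Thus $|U|\le C\sqrt\delta(1+N^2)we^{bN^2}$. Also $U\le2bN^2$. Consequently
\[
\E\{U^2e^{\max(U,0)}\}\le C\delta w^2\,\E e^{5bN^2}\le C\delta w^2e^{10b\ell}\le C\delta\eta^2 .
\]
The claim follows from $e^r\le1+r+r^2e^{\max(r,0)}$.

If $\theta^2>\ell$, then $\nu\ge1$. By Jensen's inequality, it is enough to prove that
\begin{equation}\label{eq:point}
\log\E(e^U\mid x)\le C\delta e^{-\ell/2}\qquad\text{for every }x.
\end{equation}
We have $bx'^2=\alpha y+r\zeta+b\delta\zeta^2$, where $r=2b\sqrt{\alpha\delta}x$ and $r^2=\alpha\delta y/8$. We use $\E e^{r'\zeta+q'\zeta^2}\le e^{r'^2+2q'}$, valid for $r'\in\R$ and $0\le q'\le1/4$. If $y\le2\ell$, then $v(x)=0$, and convexity gives
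\[
\log\E(e^{\psi(x')}\mid x)\le\varphi\{\alpha y+\delta(y/8+1)\}\le\alpha\varphi(y)+\delta\varphi(\ell/4+1).
\]
This proves \eqref{eq:point} in that case. If $y>2\ell$, put $q=(1-w)e^{-\varphi(y)}\le e^{-y/2}$. Then
\begin{align*}
\E(e^U\mid x)&\le e^{-\alpha\varphi(y)}\{(1-w)e^{\alpha\delta y/8}+we^{\alpha y+\delta}\}\\
&\le q^{\alpha(1-\delta/4)}+(1-q)^\alpha(ew)^\delta .
\end{align*}
Let $\alpha'=\alpha(1-\delta/4)$, so that $1-\alpha'\le5\delta/4$, and let $\varepsilon=(ew)^{4/5}$. By H\"older's inequality, the last expression is at most
\[
q^{\alpha'}+(1-q)^{\alpha'}\varepsilon^{1-\alpha'}\le(1+\varepsilon)^{1-\alpha'}\le e^{5\delta\varepsilon/4}.
\]
This proves \eqref{eq:point}.

(e) The right side is nonnegative, and the left side is $(y/8)\ind\{2\ell'<y\le2\ell\}$. Take $y$ in this interval. If $\ell'=0$, concavity gives $h_\ell\ge y(\ell-\log2)/(2\ell)\ge y/8$. Otherwise $y\wedge\ell\ge2\ell'$, and \eqref{eq:h} gives $h_\ell-h_{\ell'}\ge(y\wedge\ell)/2-\log2\ge(y\wedge\ell)/4\ge y/8$.
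\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:event}]
Fix $A$ and $\ell$. Each one-sided tail bound below fails with probability at most $e^{-6t}$.

Apply Lemmas~\ref{lem:sum} and \ref{lem:scalar}(b) to \eqref{eq:D}. Since $t\le2aL$, \eqref{eq:P} gives
\[
|D_\ell(A)-\E D_\ell(A)|\le C\{\sqrt{V_\ell(\theta_A)t}+\eta\sqrt{pt}+t\}\le\tfrac b4V_\ell(\theta_A)+\tfrac12P_\ell(a)+Ct.
\]
With Lemma~\ref{lem:scalar}(a), this proves \eqref{E1}.

Let $S'=\sum_{i\in A}\|\mu_{z_i}-\bar\mu_A\|^2$. The choice of $k(A)$ and the triangle inequality give $S\le4S'$. The left side of \eqref{E2} equals $-bS'-2b\sum_{i\in A}\langle\mu_{z_i}-\bar\mu_A,\epsilon_i\rangle$. Since $\Sigma\preceq MI_p$, a Gaussian tail bound makes it at most $-bS'/2+Ct$.

Bounds \eqref{E3} and \eqref{E5} follow from Lemma~\ref{lem:sum} and Lemma~\ref{lem:scalar}(b), (d). Bound \eqref{E4} is a Gaussian tail bound conditional on $x$.

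For \eqref{E6}, write $\xi_A=\sqrt{1-\gamma}\,\xi_{A^\circ}+\sqrt\gamma\,\xi_{A\setminus A^\circ}$ and
\[
\theta_A=\frac{\theta_{A^\circ}}{\sqrt{1-\gamma}}+u,\qquad u=a^{-1/2}\sum_{i\in A\setminus A^\circ}(\mu_{z_i}-\mu_k),\qquad\|u\|^2\le\gamma S.
\]
Let $f_j(r)=h(\theta_{A^\circ j}+r)-br^2$. Since $P_\ell$ is increasing, \eqref{eq:D} shows that the left side of \eqref{E6} is at most
\[
\sum_j\{f_j(\xi_{A^\circ j})-f_j(\xi_{Aj})\}+\sum_j\{h(\theta_{A^\circ j}+\xi_{Aj})-h(\theta_{Aj}+\xi_{Aj})\}.
\]
Apply Lemma~\ref{lem:sum} to each sum, using Lemma~\ref{lem:scalar}(b), (c) with $\gamma$ in place of $\delta$. Cauchy--Schwarz then gives \eqref{E6}.

We used at most eight tail bounds for each $(A,\ell)$. By \eqref{eq:count}, the total failure probability is at most $16n|\Lambda|e^{-6L}\le e^{-L}/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pure}]
Write $t=t(A)$ and note that $t(B_k)=L$.

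\emph{Step 1: proof of \eqref{eq:pure1}.} Let $\hat\ell$ maximize $T_\ell(B_k)$, and put $D^*=Q(B_k)-T_k^*=D_{\hat\ell}(B_k)$. The upper bound in \eqref{E1} gives $D^*\le C(R_k+L)$. The lower bound then gives $P_{\hat\ell}(m)\le C(R_k+L)$. Moreover,
\[
D_{\ell_k}(B_k)=D^*+G_{\ell_k}\le D^*+E_{\hat\ell}=D^*+P_{\hat\ell}(m).
\]
A further use of \eqref{E1} yields $V_{\ell_k}(\theta)+P_{\ell_k}(m)\le C(R_k+L)$. By \eqref{eq:yQ}, \eqref{E3}, \eqref{eq:P} and $t\le2\alpha mL$,
\[
Q(A)-y(A)\le\alpha D^*+C\{\sqrt{\alpha V_{\ell_k}(\theta)t}+\alpha P_{\ell_k}(m)+t\}\le C\alpha R_k+Ct.
\]

\emph{Step 2: comparison of levels.} For $\ell'<\ell''$, Lemma~\ref{lem:scalar}(e) and $c_{\ell'j}\le w_{\ell'}\le\eta_{\ell'}^2$ give
\[
\|v_{\ell''}(x)-v_{\ell'}(x)\|^2\le\sum_j(\psi_{\ell'}-\psi_{\ell''})(x_j)\le G_{\ell''}+P_{\ell'}(m)+p\eta_{\ell'}^2 .
\]
Apply this to $\ell$ and $\ell_k$, in whichever order they occur. Since $E_{\ell_k}\le E_\ell$, \eqref{eq:P} gives
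\begin{equation}\label{eq:levels}
\|v_\ell(x)-v_{\ell_k}(x)\|^2\le2E_\ell+E_\ell^2/(\kappa^2mL).
\end{equation}

\emph{Step 3: proof of \eqref{eq:pure2}.} The case $A=B_k$ holds by the definition of $T_k^*$. Otherwise $t\le2\{a\wedge(m-a)\}L\le4\alpha\delta mL$. By \eqref{eq:yQ},
\begin{align*}
T_\ell(A)-y(A)={}&\sum_j\{U(x_j,\zeta_{Aj})-\delta c_{\ell j}\}+\sqrt{\alpha\delta}\langle v_\ell(x)-v_{\ell_k}(x),\zeta_A\rangle\\
&-\alpha G_\ell-\{P_\ell(a)-\alpha P_\ell(m)\}.
\end{align*}
Put $X=\alpha G_\ell+\delta P_\ell(a)\ge\alpha\delta E_\ell$. The second line is at most $-X/2$ by \eqref{eq:P}. By \eqref{E4} and \eqref{eq:levels}, the inner product term is at most $C\sqrt{Xt}+CX/\kappa$. In \eqref{E5} we have $\eta\sqrt{\delta pt}\le2X/\kappa$. Hence
\begin{equation}\label{eq:fine}
T_\ell(A)-y(A)\le-3X/8+C\delta\eta^5V_\ell(\theta)+Ct.
\end{equation}
This settles $\ell=0$, because $V_0=0$. For $\ell>0$, the factor $\eta\le e^{-\kappa/10}$ is small, and there are two cases.

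Suppose that $\alpha\ge\eta^4$. From $D_\ell(B_k)\le D_0(B_k)+G_\ell$ and \eqref{E1}, we get $V_\ell(\theta)\le C\{G_\ell+P_0(m)+L\}$. Also $P_0(m)\le2\eta^{-3}P_\ell(a)$ by \eqref{eq:P}. Thus $\delta\eta^5V_\ell(\theta)\le C\eta X+CL$, and \eqref{eq:fine} implies \eqref{eq:pure2}.

Suppose that $\alpha<\eta^4$. Then $\alpha R_k\le\alpha P_0(m)\le2\eta P_\ell(a)$. By \eqref{eq:pure1} and \eqref{E1},
\[
T_\ell(A)-y(A)=Q(A)-y(A)-D_\ell(A)\le(C\eta-\tfrac12)P_\ell(a)+Ct,
\]
which again implies \eqref{eq:pure2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:all}]
We first show that $R_k\le C\kappa(\rho_k+L)$. Fix $u$ in the definition of $\rho_k$. If $u\le1$, use the level $0$. Otherwise use the least level $\ell\ge10u$, if there is one. It satisfies $\eta_\ell\le e^{-u}$ and $\ell\le20\kappa u$, so $V_\ell\le20\kappa V_u$. If there is none, use the largest level. It satisfies $V_\ell\le10V_u$ and $\eta_\ell\le1/(3np)$, so $P_\ell(m)\le2\kappa L$.

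Put $\pi_k=L+R_k/n_k$. Condition \eqref{eq:sep} now implies
\begin{equation}\label{eq:price}
\sum_{i\in A\setminus A^\circ}(\pi_{z_i}+\pi_k)\le C\kappa S/C_0,
\end{equation}
where $k=k(A)$ and $S=S(A)$. By Lemma~\ref{lem:pure} we may assume $d\ge1$. Write $t=t(A)$ and $F=Q(A^\circ)-y(A^\circ)$. Inequality \eqref{eq:pure1} gives $F\le Ca_0\pi_k+Ct$ and $Q(\{i\})-y_i\le C\pi_{z_i}$. Since $Q(A^\circ)=\sum_{i\in A^\circ}Q(\{i\})$, \eqref{E2} yields
\begin{equation}\label{eq:reduce}
T_\ell(A)-y(A)\le-bS/8+C\sum_{i\in A\setminus A^\circ}\pi_{z_i}+Ct+F-D_\ell(A).
\end{equation}
In view of \eqref{eq:price} and \eqref{eq:reduce}, it remains to prove
\begin{equation}\label{eq:goal}
F-D_\ell(A)\le Cd\pi_k+bS/32+Ct.
\end{equation}

Suppose that $\gamma\le1/2$. Since $t\le\{a_0\wedge(m-a_0)+2d\}L\le2(\delta+\gamma)aL$, we have $\eta\sqrt{\gamma pt}\le2(\delta+\gamma)P_\ell(a_0)/\kappa$. By \eqref{E1}, $V_\ell(\theta_{A^\circ})+P_\ell(a_0)\le(4/b)D_\ell(A^\circ)+Ct$. Insert these bounds into \eqref{E6}, and use $C\sqrt{\gamma VS}\le bS/64+C'\gamma V$. For a constant $C_1=C_1(M)\ge1$, we obtain
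\[
D_\ell(A)\ge(1-C_1\gamma)D_\ell(A^\circ)-\delta P_\ell(a_0)/8-(b/64+C_1\gamma)S-Ct.
\]
On the other hand, \eqref{eq:pure2} says that $D_\ell(A^\circ)\ge F+\delta P_\ell(a_0)/4-Ct$. Let $\gamma_0=b/(64C_1)$. If $\gamma\le\gamma_0$, these two inequalities give
\[
F-D_\ell(A)\le C_1\gamma F+bS/32+Ct,
\]
and \eqref{eq:goal} follows because $\gamma a_0\le d$. If $\gamma>\gamma_0$, then $a_0\le d/\gamma_0$. In that case \eqref{eq:goal} follows from the bound on $F$ and from $D_\ell(A)\ge-Ct$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Work on $\mathcal E$ and fix $\cC\ne\cC^*$. Let $\mathcal A=\cC\setminus\cC^*$ and $\mathcal B=\cC^*\setminus\cC$. These two families cover the same indices, and all other blocks cancel in the posterior odds. Write $t_+$, $d_+$ and $S_+$ for the sums of $t(A)$, $d$ and $S(A)$ over $A\in\mathcal A$. We have $\sum_{A\in\mathcal A}y(A)=\sum_{B_k\in\mathcal B}T_k^*$ and $\log|\Lambda|\le L\le t(A)$. Lemma~\ref{lem:all} therefore gives
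\begin{equation}\label{eq:scores}
\sum_{A\in\mathcal A}\log\sum_\ell e^{T_\ell(A)}-\sum_{B\in\mathcal B}\log\sum_\ell e^{T_\ell(B)}\le Ct_+-bS_+/16.
\end{equation}

We next bound the other factors in \eqref{eq:post}. For positive integers $a_i$ with sum $m$,
\[
\sum_i\log\binom m{a_i}\le6\sum_ia_i\log(m/a_i).
\]
Indeed, a part with $a_i\le m/2$ contributes at most $3a_i\log(m/a_i)$. At most one part is larger, and its binomial coefficient is at most the product of the others. Apply this to each $B_k\in\mathcal B$, divided into the cores that it contains and singletons for its stray points. Since $a\log a-a_0\log a_0\le dL$, we obtain
\begin{equation}\label{eq:entropy}
\sum_{A\in\mathcal A}a\log a-\sum_{B_k\in\mathcal B}n_k\log n_k\le d_+L-\frac16\sum_{A\in\mathcal A}\log\binom{n_{k(A)}}{|A^\circ|}.
\end{equation}
At most $2d_+$ clusters in $\mathcal B$ contain a stray point or the core of a block with strays. Every other cluster in $\mathcal B$ is a union of at least two blocks of $\mathcal A$. Hence
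\begin{equation}\label{eq:number}
|\mathcal A|-|\mathcal B|\ge|\mathcal A|/2-2d_+.
\end{equation}

Combining \eqref{eq:post} with \eqref{eq:scores}--\eqref{eq:number} gives
\[
\log\frac{\Pi(\cC\mid Y)}{\Pi(\cC^*\mid Y)}\le(C-\kappa/6)t_++4\kappa d_+L-bS_+/16.
\]
Condition \eqref{eq:sep} gives $S_+\ge C_0d_+L$. The right side is thus at most $-6t_+$ when $\kappa\ge6(C+6)$ and $C_0\ge64\kappa/b$. Since $\mathcal A$ determines $\cC$, \eqref{eq:count} implies
\[
\Pi(\cC\ne\cC^*\mid Y)\le\prod_{A}\{1+e^{-6t(A)}\}-1\le\exp(2ne^{-6L})-1\le e^{-L}/2.
\]
Adding $\mathbb P(\mathcal E^c)\le e^{-L}/2$ completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:minimax}}

\begin{proof}
Let $A_k=\sqrt{pn_kL}+\Gamma$ and take $u=\log(1+A_k/s)$. Then $e^{-u}A_k\le su$, so $\rho_k\le2s\log(1+A_k/s)$. After division by $n_k$, this bound decreases in $n_k$. Hence
\[
\frac{\rho_k}{n_k}\le\frac{2s}m\log\Big(1+\frac{\sqrt{pmL}+\Gamma}s\Big).
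\]
Our assumption on $p$ gives $L\le C\log n$, which proves (i). For (ii), use $\sqrt{pmL}\le p+mL$ to bound the right side by $(2s/m)\log(1+2p/s)+2L$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Awasthi et al.(2015)]{awasthi} Awasthi, P., Bandeira, A.~S., Charikar, M., Krishnaswamy, R., Villar, S., and Ward, R. (2015). Relax, no need to round: integrality of clustering formulations. \emph{Innovations in Theoretical Computer Science}.
\bibitem[Azizyan et al.(2013)]{azizyan} Azizyan, M., Singh, A., and Wasserman, L. (2013). Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. arXiv:1306.2035.
\bibitem[Cai et al.(2021)]{ccb} Cai, D., Campbell, T., and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. \emph{International Conference on Machine Learning}.
\bibitem[Chandra et al.(2023)]{chandra} Chandra, N.~K., Canale, A., and Dunson, D.~B. (2023). Escaping the curse of dimensionality in Bayesian model-based clustering. \emph{Journal of Machine Learning Research}, 24.
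\bibitem[Chen et al.(2015)]{cdp} Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics}, 280.
\bibitem[Chen and Yang(2021)]{chenyang} Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. \emph{IEEE Transactions on Information Theory}, 67.
\bibitem[Collier et al.(2017)]{cct} Collier, O., Comminges, L., and Tsybakov, A.~B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Annals of Statistics}, 45.
\bibitem[Dellaportas et al.(2012)]{dfn} Dellaportas, P., Forster, J.~J., and Ntzoufras, I. (2012). Joint specification of model space and parameter space prior distributions. \emph{Statistical Science}, 27.
\bibitem[Even et al.(2024)]{egv24} Even, B., Giraud, C., and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.
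\bibitem[Even et al.(2025)]{egv25} Even, B., Giraud, C., and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
\bibitem[Hartigan(1990)]{hartigan} Hartigan, J.~A. (1990). Partition models. \emph{Communications in Statistics: Theory and Methods}, 19.
\bibitem[Jin et al.(2017)]{jin} Jin, J., Ke, Z.~T., and Wang, W. (2017). Phase transitions for high dimensional clustering and related problems. \emph{Annals of Statistics}, 45.
\bibitem[L\"offler et al.(2020)]{lwb} L\"offler, M., Wein, A.~S., and Bandeira, A.~S. (2020). Computationally efficient sparse clustering. arXiv:2005.10817.
\bibitem[Miller(2023)]{miller} Miller, J.~W. (2023). Consistency of mixture models with a prior on the number of components. \emph{Dependence Modeling}, 11.
\bibitem[Miller and Harrison(2014)]{mh} Miller, J.~W. and Harrison, M.~T. (2014). Inconsistency of Pitman--Yor process mixtures for the number of components. \emph{Journal of Machine Learning Research}, 15.
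\bibitem[Ndaoud(2022)]{ndaoud} Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \emph{Annals of Statistics}, 50.
\bibitem[Robert(1993)]{robert} Robert, C.~P. (1993). A note on Jeffreys--Lindley paradox. \emph{Statistica Sinica}, 3.
\bibitem[Yao et al.(2022)]{yxx} Yao, D., Xie, F., and Xu, Y. (2022). Bayesian sparse Gaussian mixture model in high dimensions. arXiv:2207.10301.
\end{thebibliography}
\end{document}
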